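# Identifying and Estimating Fold Changes in a Log-Linear Model with Unknown Cross-Sample Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequencing libraries often contain material that has leaked from other samples. We ask when fold changes in mean abundance can be recovered if the leakage is unknown and no controls are available. We assume a log-linear mean model with unknown category-specific detection effects, and leakage that acts equally on all categories. We also assume that more than half of the expected reads originating in each covariate group are recorded in that group. For a design with $p$ columns and $K$ distinct rows, we determine the identified set exactly whenever $(p+1)K-p+1$ of the categories have generic coefficients. A finite combinatorial property of the design then decides whether the fold changes are identified up to centering, only up to an increasing Möbius transformation, or in general not even in order. For instance, doses $0,1,3$ identify centered fold changes, whereas doses $0,1,2$ and two-group comparisons identify their order but not their size. For fixed $K$, bounded parameters and many weakly dependent categories, a least squares estimator of the identified centered fold changes is first-order equivalent to the same estimator with the leakage known. With many independent batches, we also obtain asymptotically valid model-robust tests.

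## 1 Introduction

A central goal of microbiome studies is to learn how the concentration of each microbial taxon differs across populations. Sequencing distorts these concentrations by a factor for each sample and a factor for each taxon (McLaren et al., 2019). It also mixes samples, since DNA moves between wells during processing (Minich et al., 2019; Lou et al., 2023). Clausen, Teichman and Willis (2024) showed that centered log fold changes in mean abundance survive the first two distortions. They singled out the third, cross-sample contamination, as outside their guarantees. In this paper, we determine what can be learned in their log-linear model when all three are present.

We replace the $n$ sample scalings of that model by an unknown nonnegative $n\times n$ matrix, requiring only that most reads stay within their covariate group. When enough categories have generic coefficients, the resulting ambiguity is governed by the *roots* of the design. These are the translations under which the covariate values that leave the design all lie in one hyperplane. A design without roots loses no identifiability to contamination. For every other design, the roots tell us which fold changes are identified in size and which only in order. Equally spaced doses and complete factorial layouts have roots, while unequally spaced doses and some incomplete factorial layouts do not.

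To our knowledge, this question has not been answered before. The mean models of Firth and Sammut (2023) and Hopkins et al. (2025) do not allow mixing between samples. Methods that remove contamination typically use auxiliary information, such as DNA concentrations or negative controls (Davis et al., 2018), specimens of known composition or dilution series (Clausen and Willis, 2022), or controls with plate positions (Austin et al., 2023). CroCoDeEL detects contaminated pairs of samples without controls, using a trained classifier (Goulet et al., 2025). The closest statistical theory concerns mutual contamination models, which are identified through irreducibility conditions (Scott et al., 2013; Katz-Samuels et al., 2019). With finitely many categories these conditions require some group means to vanish, whereas all our means are positive. For two groups, Scott et al. (2013) also noted that contamination transforms likelihood ratios monotonically.

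Roots themselves are classical. They describe automorphisms of toric varieties and polytopal algebras (Demazure, 1970; Bruns and Gubeladze, 1999), and they appear as the possible jumps of affine processes on compact sets (Krühner and Larsson, 2018). Maraj and Pal (2023) and Kahle and Vill (2024) use symmetry Lie algebras to study toric structure after a linear change of coordinates. We add three things: a bound on the number of categories needed to reveal this structure, a proof that the majority condition excludes all remaining solutions and gives the ordering result, and a theory of estimation.

Section 2 gives the model and the identifiability results. Section 3 defines an estimator, Section 4 gives its asymptotic properties, and Section 5 treats inference. Section 6 is a discussion. Proofs are in the Supporting Information (SI).

## 2 Model

### 2.1 Motivation

Let $W_{ij}\ge0$ be the unobserved concentration of category $j=1,\dots,J$ in specimen $i=1,\dots,n$, and let $Y_{ij}\geq 0$ be the measurement in library $i$. Suppose that specimen $i'$ contributes to library $i$ with intensity $A_{ii'}\ge0$, the same for every category. The diagonal of $\mathbf A$ contains the usual sample scalings. Off-diagonal entries can represent well-to-well leakage, misassigned barcodes, swapped labels or accidental pooling. We do not assume that $\mathbf A$ is sparse or that the plate layout is known.

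### 2.2 Model statement and parameter identifiability

Let $\mathbf X$ have rows $(1,x_i^T)$, with $x_i\in\mathbb R^d$, and full column rank $p=d+1\ge2$. Treating $\mathbf X$ and $\mathbf A$ as fixed, we assume

$$\log\mathbb E\mathbf W=\mathbf X\beta,\qquad \mathbb E\mathbf Y=\mathbf A\exp(\mathbf X\beta)\operatorname{diag}(e^{\delta}),\tag{1}$$

where exponentials and logarithms are entrywise and $\delta\in\mathbb R^J$ holds unknown detection effects. Clausen et al. (2024) treat diagonal $\mathbf A$.

Let $b_j\in\mathbb R^d$ be the slopes of category $j$, and put $\theta_j=(\beta_{0j}+\delta_j,b_j)$. For a contrast $c\in\mathbb R^d\setminus\{0\}$, our targets are the log fold changes

$$v_j=c^Tb_j.$$

Even for diagonal $\mathbf A$, these are identified only up to a common constant. It is removed by a centering function $g$ satisfying $g(v+\alpha\mathbf 1)=g(v)+\alpha$.

Let $\mathcal A\subset\mathbb R^d$ be the set of the $K$ distinct covariate values, which we use to index $\mathbb R^K$. Let $X_{\mathcal A}$ have rows $(1,a^T)$ for $a\in\mathcal A$, and define

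$$y(\theta)=\exp(X_{\mathcal A}\theta),\qquad V=\{y(\theta):\theta\in\mathbb R^p\}.$$

The set $V$ is a closed $p$-dimensional submanifold of the open positive orthant. If $\Gamma\in\{0,1\}^{n\times K}$ records group membership, then column $j$ of $\mathbb E\mathbf Y$ is $\mathbf A\Gamma y(\theta_j)$. The scaled group totals $\hat M=\Gamma^T\mathbf Y/n$ have columns satisfying

$$\mathbb E\hat M_j=Cy(\theta_j),\qquad C=\Gamma^T\mathbf A\Gamma/n.\tag{2}$$

**Assumption 1.** $C$ is *dominant*: $C_{aa}>\sum_{a'\ne a}|C_{a'a}|$ for all $a\in\mathcal A$.

Thus more than half of the expected reads originating in each group are recorded in that group. Mixing within a group is unrestricted. Some such condition is needed, since no analysis can detect that all case and control labels have been exchanged.

We call $(\mathbf A,\theta)$ *admissible* if $\mathbf A\ge0$ and Assumption 1 holds. Two admissible pairs are *equivalent* if they give the same $\mathbb E\mathbf Y$. As (1) restricts only the mean, equivalent pairs are compatible with the same distributions. A quantity is *identified* at $(\mathbf A,\theta)$ if it has the same value at all equivalent pairs.

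Information about $C$ comes from the fact that all categories share it. We therefore need the categories to be sufficiently varied.

**Definition 1.** An invertible $K\times K$ matrix is a *symmetry* if it maps a nonempty relatively open subset of $V$ into $V$. A set $\Theta_0\subset\mathbb R^p$ is *determining* if:

- (D1) $y(\Theta_0)$ spans $\mathbb R^K$;
- (D2) every invertible $T$ with $Ty(\Theta_0)\subset V$ is a symmetry;
- (D3) every matrix $Z$ for which $Zy$ is tangent to $V$ at each $y\in y(\Theta_0)$ has this property at each $y\in V$.

These conditions do not depend on the intercepts, and they persist when $\Theta_0$ is enlarged.

**Lemma 1.** *Let $J_0=(p+1)K-p+1$.*

*(a) For Lebesgue almost every $(b_1,\dots,b_{J_0})$, the set $\{\theta_1,\dots,\theta_{J_0}\}$ is determining.*

*(b) Suppose $J\ge2$ and $J(K-p)<K^2-p$. For almost every $\theta$ and every admissible $\mathbf A$ with positive entries, the differences $b_j-b_k$ are not all identified.*

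Thus $J_0$ generic categories suffice. We need not know which they are, and the others may have arbitrary coefficients, including exact ties. For $K>p$, the necessary number in (b) is within a factor $p+1$ of $J_0$. It equals $J_0-1$ when $K=p+1$.

**Definition 2.** A nonzero $m\in\mathbb R^d$ is a *root* of the design if its *exit set* $\{a\in\mathcal A:a+m\notin\mathcal A\}$ lies in an affine hyperplane.

Every root is a difference of two design points, so at most $K(K-1)$ rank computations find them all. For a root $m$, let $\ell_m(a)$ count the consecutive steps of size $m$ that can be taken from $a$ within $\mathcal A$. This is the restriction of a unique affine function, whose gradient $u_m$ satisfies $u_m^Tm=-1$ (Section 7.1). It is the normalized jump counter of Krühner and Larsson (2018).

Let $N_m$ have entries $\ell_m(a)$ at positions $(a,a+m)$ and zeros elsewhere, and let $E_m(t)$ be the matrix exponential of $tN_m$. Its $(a,a+km)$ entry is $\binom{\ell_m(a)}{k}t^k$. Hence, if $\theta$ has slopes $b$,

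$$\{E_m(t)y(\theta)\}_a=y(\theta)_a\,\big(1+te^{m^Tb}\big)^{\ell_m(a)}.\tag{3}$$

Since $\ell_m$ is affine, this particular pattern of leakage turns one log-linear mean into another. Let $G$ be the group generated by all $E_m(t)$ and by the recenterings $\operatorname{diag}y(\alpha)$, $\alpha\in\mathbb R^p$. Our first theorem says that there is no other ambiguity.

**Theorem 1.** *Let $(\mathbf A,\theta)$ be admissible and $\{\theta_1,\dots,\theta_J\}$ determining. An admissible pair $(\mathbf A',\theta')$ is equivalent to $(\mathbf A,\theta)$ if and only if, for some $T\in G$,*

$$y(\theta_j')=Ty(\theta_j)\ \text{ for all }j,\qquad \mathbf A'\Gamma=\mathbf A\Gamma T^{-1}.$$

*Every $T\in G$ for which all $Ty(\theta_j)$ are positive, $\mathbf A\Gamma T^{-1}\ge0$ and $CT^{-1}$ is dominant occurs in this way.*

We now translate this into a criterion for a given contrast. Call a root $m$ *active* for $c$ if $c^Tu_m\ne0$.

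**Theorem 2.** *Let $(\mathbf A,\theta)$ be admissible. In (i) and (ii), suppose that $\{\theta_1,\dots,\theta_J\}$ is determining and that $(\mathbf A',\theta')$ is equivalent to $(\mathbf A,\theta)$.*

*(i) If no root is active, then $v_j'-v_j$ does not depend on $j$. Hence $v_j-g(v)$ is identified for every centering function $g$.*

*(ii) If active roots exist and are all parallel to $c$, then for some $\kappa,\rho>0$ and $s,t\in\mathbb R$,*

$$e^{\kappa v'_j}=s+\frac{\rho e^{\kappa v_j}}{1+te^{\kappa v_j}}\quad\text{and}\quad 1+te^{\kappa v_j}>0\qquad\text{for all }j.\tag{4}$$

*Hence the order of $v_1,\dots,v_J$ is identified, including ties. So is the sign of $v_j-\operatorname{median}(v)$.*

*(iii) Conversely, if $m$ is active, then for all small $t>0$ there is an equivalent pair with*

$$v_j'=v_j+c^Tu_m\log\big(1-te^{m^Tb_j}\big),\tag{5}$$

*and $\mathbf A'\to\mathbf A$ as $t\to0$. Hence $v_j-v_k$ is not identified whenever $m^Tb_j\ne m^Tb_k$. If moreover $m$ is not parallel to $c$ and $J\geq2$, then for this $\mathbf A$ the sign of $v_1-v_2$ is not identified on a nonempty open set of $\theta$.*

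In the examples, statements of identification assume a determining set of categories.

***Example 1:*** *With one covariate, a hyperplane is a point. Roots therefore exist exactly when the levels are equally spaced. Doses $0,1,3$ identify centered fold changes, and eight generic taxa suffice. Doses $0,1,2$ identify their order, but no number of samples or taxa identifies their size.*

***Example 2:*** *Consider an additive model for case status and study, with cases and controls in every study. The roots either change case status or move from one study to another. Only the former are active for the case effect, so (ii) applies. In contrast, in a one-way layout with three or more groups, every difference of design points is a root, and the order of the fold changes between two groups is not identified in general.*

*In case (ii), the choice of centering matters. Let $g(v)$ solve $\sum_k\psi(v_k-g)=0$, with $\psi$ odd, continuous and strictly increasing. This includes the mean and the smoothed median of Clausen et al. (2024). Suppose that the $v_k$ are symmetric about $v_j$ and not all equal, so that $v_j=g(v)$. The map in (5) is strictly convex or strictly concave. Pairing symmetric terms gives $\sum_k\psi(v_k'-v_j')\neq0$. Thus arbitrarily little contamination makes the hypothesis $v_j=g(v)$ unidentified, although $v_j=\operatorname{median}(v)$ remains identified.*

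***Example 3:*** *The complete $2^3$ factorial with main effects has roots $\pm e_1,\pm e_2,\pm e_3$, so no main effect is identified in size. Suppose instead that cells $(0,0,0)$ and $(1,1,1)$ are never processed. Each face of the cube retains three affinely independent points. If $m_i\ne0$, the exit set contains the design points on a face $x_i=\text{constant}$, so a root must be some $\pm e_i$. But the omitted cells create a further exit point off that face. This design has no roots, and 27 generic taxa identify all main effects up to centering.*

The next result shows that roots are easily avoided when covariates are quantitative. It also shows that some categories may violate the log-linear model.

**Corollary 1.** *(a) Any design loses all its roots when one covariate value, chosen outside a finite union of hyperplanes, is added.*

*(b) Suppose the design has no roots and Assumption 1 holds. Enlarge the model so that up to $J_1$ unspecified categories have arbitrary nonnegative vectors in place of $y(\theta_j)$. If $J\ge J_0+2J_1$, then for almost every choice of the other categories' slopes, all $J$ vectors are identified up to a common factor $\operatorname{diag}y(\alpha)$.*

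## 3 Estimation

We first estimate $C$ from all categories and then fit each category separately. Fix a compact set $\mathcal C$ of dominant matrices and a compact set $\Theta\subset\mathbb R^p$. Define

$$\hat C\in\arg\min_{C'\in\mathcal C}Q(C'),\qquad Q(C')=\frac1J\sum_{j=1}^J\min_{\theta\in\Theta}\|\hat M_j-C'y(\theta)\|^2,\tag{6}$$

$$\hat\theta_j=\arg\min_{\theta\in\mathbb R^p}\|\hat M_j-\hat Cy(\theta)\|^2,\qquad \hat v_j=c^T\hat b_j.\tag{7}$$

Any global minimizer in (6) may be used. The data are not transformed, so zeros need no special treatment. As a benchmark, let $\theta_j^{\rm or}$ and $v_j^{\rm or}$ be the *oracle* estimators, obtained by using the true $C$ in (7).

## 4 Asymptotic properties

We let $n\to\infty$ with $\mathcal A$ fixed. The quantities $J$, $\mathbf A$ and $\theta_j$ may depend on $n$.

**Assumption 2.** $C\in\mathcal C$. The empirical distribution of $\theta_1,\dots,\theta_J$ converges weakly to a distribution $F$. The support $\Theta_0$ of $F$ is determining, contains every $\theta_j$, and lies in the interior of $\Theta$.

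This allows a fixed determining collection of categories. By Lemma 1, it also allows, almost surely, a growing collection drawn independently from a compactly supported density.

**Assumption 3.** The errors $\varepsilon_j=\hat M_j-Cy(\theta_j)$ satisfy $\max_j\mathbb E\|\varepsilon_j\|^2=O(1/n)$ and $\max_j\|\varepsilon_j\|\xrightarrow{p}0$.

Let $\lambda_n/n$ be the largest eigenvalue of the covariance matrix of the stacked vector $(\varepsilon_1,\dots,\varepsilon_J)$, and put

$$\eta_n=\Big(\frac{\lambda_n}{nJ}\Big)^{1/2}+\frac1n.$$

Assumption 3 implies $\lambda_n=O(J)$. We call the categories *weakly dependent* if $\lambda_n=o(J)$. Finally, write

$$D(C,\theta)=C\operatorname{diag}\{y(\theta)\}X_{\mathcal A},\qquad B(C,\theta)=(D^TD)^{-1}D^T.$$

**Theorem 3.** *Under model (1) and Assumptions 1–3, the following hold with probability tending to one. All $\hat\theta_j$ and $\theta_j^{\rm or}$ exist and are unique. There are $\hat T\in G$ and $\tilde\theta_1,\dots,\tilde\theta_J$ with $y(\hat\theta_j)=\hat Ty(\tilde\theta_j)$ and*

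$$\max_j\|\tilde\theta_j-\theta_j^{\rm or}\|=O_p(\eta_n).$$

*For each fixed $j$, $\theta_j^{\rm or}-\theta_j=B(C,\theta_j)\varepsilon_j+O_p(1/n)$. Furthermore:*

*(i) If no root is active, and the centering function $g$ is Lipschitz in the maximum norm uniformly in $J$, then*

$$\max_j\big|\{\hat v_j-g(\hat v)\}-\{v_j^{\rm or}-g(v^{\rm or})\}\big|=O_p(\eta_n).$$

*(ii) If all active roots are parallel to $c$, then the $\hat v_j$ have the same order as the $\tilde v_j=c^T\tilde b_j$.*

The mean, median, smoothed median and reference-category centerings are monotone, and so have Lipschitz constant one. In case (i), each difference $v_j-v_k$ is estimated at rate $n^{-1/2}$ under arbitrary dependence between categories. Under weak dependence, $\eta_n=o(n^{-1/2})$, so not knowing the leakage has no first-order cost.

## 5 Inference

Contamination makes libraries dependent, so a variance estimate should not treat them as independent. We use independent processing batches instead.

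**Assumption 4.** The rows of $\mathbf Y$ fall into known, mutually independent batches of bounded size, and $\sup_{n,i,j}\mathbb EY_{ij}^4<\infty$.

This implies Assumption 3 when $J=o(n^2)$. Let $S_{qj}\in\mathbb R^K$ hold the group totals of category $j$ within batch $q$. Each batch may have its own leakage, which we remove by regression across categories. With $\hat y_j=y(\hat\theta_j)$, define

$$\hat H_{lj}=\hat y_l^T\Big(\sum_{l'}\hat y_{l'}\hat y_{l'}^T\Big)^{-1}\hat y_j,\qquad \hat e_{qj}=S_{qj}-\sum_l\hat H_{lj}S_{ql}.$$

Put $\bar c=(0,c^T)^T$, $w_j=B(C,\theta_j)^T\bar c$ and $\hat w_j=B(\hat C,\hat\theta_j)^T\bar c$. For fixed $j\ne k$, let

$$\sigma^2=\operatorname{Var}(w_j^T\varepsilon_j-w_k^T\varepsilon_k),\qquad \hat\sigma^2=\frac1{n^2}\sum_q\big(\hat w_j^T\hat e_{qj}-\hat w_k^T\hat e_{qk}\big)^2.$$

Here $\sigma^2$ is the asymptotic variance of the oracle estimator of $v_j-v_k$.

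**Theorem 4.** *Suppose model (1) and Assumptions 1–4 hold, $\lambda_n=o(J)$, and $\liminf n\sigma^2>0$.*

*(i) If no root is active, then $\hat\sigma/\sigma\xrightarrow{p}1$ and*

$$\frac{(\hat v_j-\hat v_k)-(v_j-v_k)}{\hat\sigma}\xrightarrow{\mathcal D}N(0,1).$$

*(ii) If all active roots are parallel to $c$ and $v_j-v_k=O(n^{-1/2})$, then*

$$\frac{\hat v_j-\hat v_k}{\hat\sigma}-\frac{v_j-v_k}{\sigma}\xrightarrow{\mathcal D}N(0,1).$$

Part (i) gives confidence intervals relative to a reference category. Part (ii) shows that the Wald test of $v_j=v_k$ has the correct asymptotic level and the oracle's local power, even in designs that do not identify nonzero values of $v_j-v_k$.

## 6 Discussion

Under a log-linear model with enough generic categories, the design decides whether fold changes survive unknown leakage that keeps most reads in their own group. When covariate values can be chosen, one additional value removes all roots. In the case-control layout of Example 2, the order of the fold changes survives but their size does not. This favors rank-based summaries over smooth centering when contamination is a concern.

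The results have limitations. Identification of size relies on log-linearity, as formalized in Theorem 1 and Corollary 1(b). We do not cover taxon-specific leakage or contaminants from outside the study. The estimation theory needs replicated covariate values, and so excludes continuously distributed covariates. Its constants depend on the design and on $F$, and should be expected to be large when effects are small or the design is close to one with roots. Problem (6) is nonconvex, and we have not studied algorithms or finite-sample performance. Finally, Lemma 1 locates the number of categories required only to within a factor $p+1$ in general.

## 7 SI: Proofs of identifiability results

### 7.1 Roots and symmetries

Let $m$ be a root. Every design point reaches the exit set by steps of size $m$, and $\mathcal A$ affinely spans $\mathbb R^d$. The exit set therefore spans a hyperplane that is not parallel to $m$. The affine function that vanishes there and decreases by one with each step is $\ell_m$.

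Each line parallel to $m$ contains at most one exit point, so it meets $\mathcal A$ in an arithmetic progression with step $m$. Some such line contains at least two design points. Consequently, the only possible roots parallel to $m$ are $\pm m$.

Let $\mathfrak g$ be the space of matrices $Z$ such that $Zy$ is tangent to $V$ at every $y\in V$.

**Lemma 2.** *The space $\mathfrak g$ is spanned by the matrices $\operatorname{diag}(X_{\mathcal A}\alpha)$ and $N_m$. Every symmetry $T$ satisfies $T\mathfrak gT^{-1}=\mathfrak g$, and every $E_m(t)$ is a symmetry.*

*Proof.* The tangent space at $y$ is the column space of $\operatorname{diag}(y)X_{\mathcal A}$. Thus $Z\in\mathfrak g$ if and only if

$$a\mapsto\sum_mZ_{a,a+m}e^{m^Tb}$$

is affine on $\mathcal A$ for every $b$. Here $Z_{a,a+m}=0$ if $a+m\notin\mathcal A$. Distinct exponentials are linearly independent, so the condition holds if and only if $a\mapsto Z_{a,a+m}$ is affine for each $m$. The case $m=0$ gives the diagonal matrices. For $m\ne0$, the function vanishes on the exit set. It is therefore a multiple of $\ell_m$ if $m$ is a root, and zero otherwise.

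If $T$ maps a relatively open set $O\subset V$ into $V$, then $TO$ is relatively open and $T$ maps tangent spaces onto tangent spaces. For $Z\in\mathfrak g$, the matrix $TZT^{-1}$ thus satisfies the tangency condition on $TO$. This condition is analytic in $\theta$, so it holds on $V$. Equality of $T\mathfrak gT^{-1}$ and $\mathfrak g$ follows by dimension. The last claim follows from (3), since $1+te^{m^Tb}>0$ on a nonempty open set. ∎

**Lemma 3.** *Let $T\in G$. If $Ty(\theta)>0$, then $Ty(\theta)=y(\theta')$ for some real $\theta'$. If no root is active for $c$, then $c^T(b'-b)$ depends only on $T$.*

*Proof.* Extend $y$ to $\mathbb C^p$, and write $T$ as a product of generators. Each coordinate of each partial product applied to $y(\theta)$ is a nonzero analytic function of $\theta$. For almost every real $\theta$, none of them vanishes. For such $\theta$, repeated use of (3) gives $Ty(\theta)=y(\theta^*)$ with $\theta^*\in\mathbb C^p$. A recentering adds a real constant to the slopes, while $E_m(t)$ acts by

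$$b\mapsto b+u_m\log(1+te^{m^Tb}).\tag{8}$$

Any branch of the logarithm may be used, because $\ell_m$ is integer-valued on $\mathcal A$. If $Ty(\theta)>0$, taking moduli gives $Ty(\theta)=y(\operatorname{Re}\theta^*)$. An inactive root leaves $c^Tb$ unchanged in (8). Both claims therefore hold almost everywhere on the open set $\{\theta:Ty(\theta)>0\}$, and everywhere on it by continuity. ∎

The next observation is standard in linear complementarity theory (see Sznajder and Gowda, 1995).

**Lemma 4.** *If $C$ and $C'$ are dominant, then all principal minors of $C'^{-1}C$ are positive.*

*Proof.* Dominant matrices have positive determinant, by Gershgorin's theorem. The principal minor indexed by a set $I$ equals $\det C_I/\det C'$, where $C_I$ has the columns of $C$ in $I$ and those of $C'$ elsewhere. The matrix $C_I$ is dominant. ∎

We now come to the main step. It adapts the open cell decomposition of algebraic groups (Conrad et al., 2015, Section 2.1). We give a direct proof, since $V$ need not be algebraic.

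**Lemma 5.** *Let $T$ be a symmetry with positive principal minors. Choose $\xi\in\mathbb R^d$ so that the values $\xi^Ta$ are distinct, and list $\mathcal A$ in increasing order of these values. Then $T=L\Delta U$, where $\Delta=\operatorname{diag}y(\alpha)$, $U$ is a product of matrices $E_m(t)$ with $\xi^Tm>0$, and $L$ is a product of such matrices with $\xi^Tm<0$. In particular, $T\in G$.*

*Proof.* Gaussian elimination gives $T=L\Delta U$, with $L$ and $U$ unit lower and upper triangular and $\Delta$ positive diagonal.

*Step 1: $L$ and $U$ normalize $\mathfrak g$.* Give the matrix unit at $(a,a')$ degree $\xi^T(a'-a)$. Degrees add under matrix multiplication, and we extend them additively to exterior products. By Lemma 2, $\mathfrak g$ has a basis of homogeneous elements. Their exterior product $\omega$ is homogeneous, of degree $\gamma$ say.

Let invertible matrices act on exterior products by conjugating each factor. A matrix normalizes $\mathfrak g$ exactly when it multiplies $\omega$ by a scalar. By Lemma 2, $T\cdot\omega=\mu\omega$ with $\mu\ne0$, and so

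$$\Delta\cdot(U\cdot\omega)=\mu L^{-1}\cdot\omega.$$

Now $U\cdot\omega-\omega$ has only components of degree above $\gamma$, and $L^{-1}\cdot\omega-\omega$ has only components of degree below $\gamma$. The action of $\Delta$ is invertible and preserves degrees. Both differences therefore vanish.

*Step 2: factoring $U$ and $L$.* Suppose $U\ne I$, and let $U_s$ be the nonzero component of $U-I$ of lowest degree $s>0$. The matrix $\Lambda=\operatorname{diag}(\xi^Ta)$ lies in $\mathfrak g$. By Step 1, so does

$$U\Lambda U^{-1}=\Lambda+sU_s+\text{terms of degree above }s.$$

As $\mathfrak g$ contains the homogeneous components of its elements, $U_s=\sum t_mN_m$, summed over roots with $\xi^Tm=s$. The matrix $U\prod E_m(-t_m)$ is unit upper triangular and normalizes $\mathfrak g$. It differs from $I$ only in degrees above $s$. There are finitely many degrees, so repeating this reduces $U$ to $I$. The same argument with $-\xi$ applies to $L$.

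*Step 3: the diagonal factor.* Choose $\theta$ such that $Ty(\theta)\in V$ and no partial product of the factorization, applied to $y(\theta)$, has a zero coordinate. This is possible because $T$ is a symmetry. By (3), both $Uy(\theta)$ and $\Delta Uy(\theta)=L^{-1}Ty(\theta)$ lie in $y(\mathbb C^p)$. So does their entrywise ratio, which is the diagonal of $\Delta$. This diagonal is positive, and taking moduli shows that it lies in $V$. ∎

### 7.2 Proofs of Theorems 1 and 2

For invertible $T$, define

$$\mathbf A_T=\mathbf A+\mathbf A\Gamma(T^{-1}-I)(\Gamma^T\Gamma)^{-1}\Gamma^T,\qquad\text{so that}\quad \mathbf A_T\Gamma=\mathbf A\Gamma T^{-1}.\tag{9}$$

*Proof of Theorem 1.* Equivalence implies $Cy(\theta_j)=C'y(\theta_j')$ for all $j$. The matrix $T=C'^{-1}C$ is a symmetry by (D2), and it belongs to $G$ by Lemmas 4 and 5. Equality of the means and (D1) give $\mathbf A'\Gamma T=\mathbf A\Gamma$. The converse is immediate. For the last statement, Lemma 3 provides $\theta'$, and we may take $\mathbf A'=\mathbf A\Gamma T^{-1}(\Gamma^T\Gamma)^{-1}\Gamma^T\geq0$. ∎

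*Proof of Theorem 2.* Part (i) follows from Theorem 1 and Lemma 3.

For (ii), we prove (4) for any symmetry $T$ with positive principal minors, at every $\theta$ with $Ty(\theta)=y(\theta')$. By Section 7.1, the active roots belong to $\{m_0,-m_0\}$ for some $m_0=\kappa c$ with $\kappa>0$. Choose $\xi_0\perp m_0$ to separate the distinct lines through design points parallel to $m_0$. Apply Lemma 5 with $\xi=\xi_0+\epsilon m_0$ for small $\epsilon>0$. The points of each line are then consecutive in the ordering.

Let $t$ be the sum of the arguments of the factors $E_{m_0}$ in $U$. Let $s$ be the corresponding sum for $E_{-m_0}$ in $L$. Empty sums are zero. Let $\rho>0$ be the common value of $\Delta_{a+m_0}/\Delta_a$, where $\Delta_a$ denotes a diagonal entry.

Put $r=e^{m_0^Tb}$ and $r'=e^{m_0^Tb'}$. By (8), inactive roots fix $r$, the factor $E_{m_0}(t_1)$ adds $t_1$ to $1/r$, and $E_{-m_0}(s_1)$ adds $s_1$ to $r$. The factor $\Delta$ multiplies $r$ by $\rho$. Therefore

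$$r'(1+tr)=s+(\rho+st)r=s(1+tr)+\rho r.\tag{10}$$

This holds for almost every $\theta$ with $Ty(\theta)>0$, and hence for all such $\theta$.

We claim that $\rho+st>0$. We may assume $st<0$, so that both $\pm m_0$ are roots. Let $a$ be the first point of a line containing $\nu+1\ge2$ design points. Entries adjacent to the diagonal add in products of unit upper, or unit lower, triangular matrices. Thus $U_{a,a+m_0}=\nu t$ and $L_{a+m_0,a}=s$. Consider the principal minor of $T$ indexed by $a+m_0$ and all points preceding $a$. Taking the Schur complement of those preceding points shows that it equals

$$\Big(\prod_{a'<a}\Delta_{a'}\Big)\big(\Delta_{a+m_0}+s\Delta_a\nu t\big)=\Big(\prod_{a'\le a}\Delta_{a'}\Big)(\rho+\nu st).$$

It is positive, so $\rho+st\ge\rho+\nu st>0$.

Now suppose $1+tr\le0$. The left side of (10) is then nonpositive. But the middle expression is positive if $s\ge0$, and the last is positive if $s<0$. Hence $1+tr>0$, which proves (4). The map $r\mapsto s+\rho r/(1+tr)$ is strictly increasing on the interval where $1+tr>0$, so order is preserved.

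For (iii), take $T=E_m(-t)$. Since $T^{-1}-I\ge0$, the matrix $\mathbf A_T$ in (9) is nonnegative. For small $t>0$ it satisfies Assumption 1, and (3) gives (5). If $m$ is not parallel to $c$, choose $\theta$ with $v_1=v_2$ and $m^Tb_1\ne m^Tb_2$, and fix a small $t$. Then $v_1'-v_2'$ has a constant nonzero sign near this $\theta$. That neighborhood contains a nonempty open set on which $v_1-v_2$ has the opposite sign. ∎

### 7.3 Proofs of Lemma 1 and Corollary 1

The proof of Lemma 1(a) is a dimension count in the spirit of Sontag (2002). Call a set *definable* if it is obtained from equalities and inequalities involving polynomials and the real exponential function by finitely many Boolean operations and projections. These sets form an o-minimal structure (Wilkie, 1996). We use the following consequences (van den Dries, 1998, Chapters 3 and 4).

- Definable sets have a dimension, which definable bijections preserve.
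- A definable subset of $\mathbb R^k$ has empty interior exactly when its dimension is below $k$, and it is then Lebesgue null.
- If all fibers of a definable surjection $S\to S'$ have dimension at most $k$, then $\dim S\le\dim S'+k$. If all have dimension at least $k$, then $\dim S\ge\dim S'+k$.

*Proof of Lemma 1.* (a) As intercepts are irrelevant, it suffices to treat almost every $(\theta_1,\dots,\theta_{J_0})$. The determinant of $[y(\theta_1),\dots,y(\theta_K)]$ is a nonzero analytic function, by linear independence of exponentials. This gives (D1).

For (D2), let $\mathcal I$ be the definable set of $(\theta_1,\dots,\theta_{J_0},T)$ such that this determinant is nonzero, $T$ is invertible but not a symmetry, and all $Ty(\theta_j)$ lie in $V$. The tuple $(\theta_1,\dots,\theta_K,T)$ is determined by the $2K$ points $y(\theta_j)$ and $Ty(\theta_j)$ of $V$, for $j\le K$. It therefore ranges over a set of dimension at most $2Kp$. Given $T$, each remaining $\theta_j$ lies in a definable set with empty interior. Hence

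$$\dim\mathcal I\le2Kp+(J_0-K)(p-1)=J_0p+p-1.$$

The set $\mathcal I$ is invariant under $T\mapsto\operatorname{diag}\{y(\alpha)\}T$. Its projection onto $(\theta_1,\dots,\theta_{J_0})$ thus has nonempty fibers of dimension at least $p$. The image has dimension at most $J_0p-1$ and is null.

For (D3), the matrices tangent at the first $K$ points form a space of dimension $Kp$. It contains $\mathfrak g$, whose dimension is at least $p$. A matrix outside $\mathfrak g$ is tangent only on a null set of $\theta$, by analyticity. So almost every additional point reduces the dimension until $\mathfrak g$ is reached. By Fubini's theorem, $(K-1)p$ additional points suffice.

(b) By (9), it suffices to find $T$ arbitrarily near $I$ with $Ty(\theta_j)=y(\theta_j')$ and $b'_j-b_j$ not constant in $j$. For almost every $\theta$, any $K$ or fewer of the $y(\theta_j)$ are independent. If $J\le K$, every $\theta'$ near $\theta$ can then be attained.

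If $J>K$, consider the analytic map $(R,\theta')\mapsto(Ry(\theta_j'))_{j\le J}$. The rank of its derivative does not depend on the invertible matrix $R$. For almost every $\theta$, the rank is maximal and hence constant near $(I,\theta)$. The level set through this point is then locally a manifold of dimension at least $K^2+Jp-JK>p$.

At a point of this level set where $b'_j-b_j$ is constant, every $y(\theta_j)$ is an eigenvector of $R\operatorname{diag}y(\alpha)$ for some $\alpha$. Since there are at least $K+1$ of them in general position, this matrix is a positive scalar. Such points form a family of dimension $p$, so they cannot fill a neighborhood in the level set. Take $T=R^{-1}$ at any other nearby point. ∎

*Proof of Corollary 1.* (a) Choose the new point $x$ outside all hyperplanes spanned by subsets of $\mathcal A$. Require also that it differ from all $a+a'-a''$ and $(a+a')/2$ with $a,a',a''\in\mathcal A$. If $m$ is a difference of old points, the new exit set consists of the old one and $x$. The old one spans at least a hyperplane, so the new one spans $\mathbb R^d$. If $m=x-a$, the exit set is $(\mathcal A\setminus\{a\})\cup\{x\}$. If $m=a-x$, it is $\mathcal A$. Both span $\mathbb R^d$.

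(b) At least $J_0$ categories are log-linear under both of two equivalent parameter values. By Lemma 1(a), almost everywhere every such collection is determining. Lemmas 4 and 5 then give $C'^{-1}C\in G$, and $G$ consists only of recenterings. ∎

## 8 SI: Proofs of asymptotic results

By compactness of $\mathcal C$, it suffices to argue along subsequences on which $C\to C_0\in\mathcal C$. Statements about random quantities hold with probability tending to one. Write $y_j=y(\theta_j)$.

### 8.1 Proof of Theorem 3

*Step 1: local projection.* Let $\theta\in\Theta_0$, and let $(x,C')$ be near $(C_0y(\theta),C_0)$. Any $\theta'$ with $\|x-C'y(\theta')\|\le\|x-C'y(\theta)\|$ is near $\theta$, since $y$ has a continuous inverse. There the squared distance has a positive definite Hessian. It therefore has a unique global minimizer $\pi(x,C')$, which is smooth by the implicit function theorem. By compactness, the neighborhoods and derivative bounds can be taken uniform over $\Theta_0$, with $\pi$ taking values in $\Theta$.

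Linearizing the normal equations gives

$$\pi\{Cy_j+e,\,C(I+Z)\}-\theta_j=B(C,\theta_j)(e-CZy_j)+O(\|e\|^2+\|Z\|^2).\tag{11}$$

This proves the claims about $\theta_j^{\rm or}=\pi(\hat M_j,C)$.

*Step 2: consistency up to $G$.* The summands in (6) are uniformly continuous in $(\hat M_j,C')$ on compact sets. By Assumptions 2 and 3, $Q$ converges in probability, uniformly on $\mathcal C$, to the continuous function

$$Q_0(C')=\int\min_{\theta'\in\Theta}\|C_0y(\theta)-C'y(\theta')\|^2\,dF(\theta).$$

As $Q_0(C_0)=0$, the estimator $\hat C$ approaches the zero set of $Q_0$. Consider the compact set

$$\mathcal T=\{C'^{-1}C_0:C'\in\mathcal C,\ Q_0(C')=0\}.$$

Each of its members maps $y(\Theta_0)$ into $y(\Theta)$. By (D2) and Lemmas 4 and 5, $\mathcal T\subset G$. We may choose $T^*\in\mathcal T$ with $C^{-1}\hat CT^*\xrightarrow{p}I$.

Let $\mathfrak g^\perp$ be the orthogonal complement of $\mathfrak g$. By Lemma 2, the map

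$$(Z,\alpha,(t_m))\mapsto(I+Z)\operatorname{diag}\{y(\alpha)\}\prod_mE_m(t_m),\qquad Z\in\mathfrak g^\perp,$$

has an invertible derivative at zero. Thus $C^{-1}\hat CT^*=(I+\hat Z)R$, where $\hat Z\in\mathfrak g^\perp$, $R\in G$, $\hat Z\xrightarrow{p}0$ and $R\xrightarrow{p}I$. Define

$$\hat T=T^*R^{-1},\qquad\tilde C=\hat C\hat T=C(I+\hat Z),\qquad\tilde\theta_j=\pi(\hat M_j,\tilde C).$$

Then $\hat T\in G$, and $\hat T$ approaches $\mathcal T$. Since $\tilde C$ is dominant, $\hat T$ has positive principal minors.

*Step 3: the two fitted surfaces agree.* The sets $y(\Theta_0)$ and $y(\Theta)$ are compact subsets of the open orthant. Hence $\tilde C^{-1}x$ and $\hat C^{-1}x=\hat T\tilde C^{-1}x$ both have coordinates bounded below by a positive constant, for all $x$ in a fixed neighborhood of $C_0y(\Theta_0)$. Lemma 3, applied to $\hat T$ and $\hat T^{-1}$, shows that $\hat CV$ and $\tilde CV$ coincide in that neighborhood. In particular, $\hat T$ is a symmetry.

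The point $\tilde Cy(\tilde\theta_j)$ is within $o_p(1)$ of $\hat M_j$, uniformly in $j$. It is therefore the unique nearest point of $\hat CV$ as well. This gives $y(\hat\theta_j)=\hat Ty(\tilde\theta_j)$ and

$$\frac1J\sum_j\operatorname{dist}^2(\hat M_j,\tilde CV)\le Q(\hat C)\le Q(C)=\frac1J\sum_j\operatorname{dist}^2(\hat M_j,CV).\tag{12}$$

*Step 4: the rate.* Let $P_j$ be the orthogonal projection onto the normal space of $CV$ at $Cy_j$. By (11),

$$\operatorname{dist}^2\{Cy_j+e,\,C(I+Z)V\}=\|P_j(e-CZy_j)\|^2+R_j(e,Z),$$

where $R_j$ and its first two derivatives vanish at zero. Its third derivatives are uniformly bounded near zero, so

$$|R_j(e,Z)-R_j(e,0)|=O\{\|Z\|(\|e\|^2+\|Z\|^2)\}.$$

Substituting in (12) gives

$$\frac1J\sum_j\|P_jC\hat Zy_j\|^2\le\frac2J\sum_j\varepsilon_j^TP_jC\hat Zy_j+O_p\big(\|\hat Z\|/n+\|\hat Z\|^3\big).\tag{13}$$

The quadratic form on the left converges to its integral under $F$. The limit vanishes only if $Zy$ is tangent to $V$ throughout $y(\Theta_0)$. By (D3), it is positive definite on $\mathfrak g^\perp$.

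The first term on the right of (13) is linear in $\hat Z$. Its $K^2$ coefficients have the form $J^{-1}\sum_j\zeta_j^T\varepsilon_j$, with bounded nonrandom $\zeta_j$. They have mean zero and variance $O\{\lambda_n/(nJ)\}$. Since $\hat Z=o_p(1)$, we conclude that $\|\hat Z\|=O_p(\eta_n)$.

The uniform Lipschitz bound on $\pi$ now gives $\max_j\|\tilde\theta_j-\theta_j^{\rm or}\|=O_p(\eta_n)$. Part (i) follows from Lemma 3. Part (ii) follows from Lemma 3 if no root is active, and otherwise from the proof of Theorem 2(ii) applied to $\hat T$. ∎

### 8.2 Proof of Theorem 4

Put $e_{qj}=S_{qj}-\mathbb ES_{qj}$, so that $n\varepsilon_j=\sum_qe_{qj}$. Theorem 3 and Lyapunov's central limit theorem give

$$\{(\tilde v_j-\tilde v_k)-(v_j-v_k)\}/\sigma\xrightarrow{\mathcal D}N(0,1).\tag{14}$$

*The residuals.* The matrix $\hat H$ is unchanged when every $\hat y_l$ is replaced by $\hat T^{-1}\hat y_l=y(\tilde\theta_l)$. Let $H$ be its version based on the true $y_l$. By (D1), $J^{-1}\sum_ly_ly_l^T$ has a positive definite limit. Also $\max_l\|\tilde\theta_l-\theta_l\|=o_p(1)$. Hence $\max_l|H_{lj}|=O(1/J)$ and $\max_l|\hat H_{lj}-H_{lj}|=o_p(1/J)$.

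Under (1), $\mathbb ES_{ql}=C_qy_l$ for a matrix $C_q$ that does not depend on $l$. Since $\sum_lH_{lj}y_l=y_j$,

$$\hat e_{qj}-e_{qj}=-\sum_lH_{lj}e_{ql}-\sum_l(\hat H_{lj}-H_{lj})S_{ql}.$$

For the first sum, independence of the batches gives

$$\frac1n\sum_q\mathbb E\Big\|\sum_lH_{lj}e_{ql}\Big\|^2=n\,\mathbb E\Big\|\sum_lH_{lj}\varepsilon_l\Big\|^2=O(\lambda_n/J).$$

The second sum has norm at most $o_p(1)J^{-1}\sum_l\|S_{ql}\|$, with an $o_p(1)$ factor common to all $q$. Thus $n^{-1}\sum_q\|\hat e_{qj}-e_{qj}\|^2\xrightarrow{p}0$, and likewise for $k$. By the fourth moment bound and Chebyshev's inequality,

$$\frac1{n^2\sigma^2}\sum_q\big(w_j^{*T}\hat e_{qj}-w_k^{*T}\hat e_{qk}\big)^2\xrightarrow{p}1\tag{15}$$

whenever $w_j^*-w_j$ and $w_k^*-w_k$ tend to zero in probability.

*The weights.* Define $\tau$ by $y\{\tau(\theta)\}=\hat Ty(\theta)$. By Step 3 above, $\tau$ is defined on a fixed neighborhood of $\Theta_0$. There its first two derivatives and the inverse of its derivative are bounded. By Lemma 3 and the proof of Theorem 2(ii), $\bar c^T\tau(\theta)=h(c^Tb)$ for a function $h$ with $h'>0$. In case (i), $h'=1$.

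Differentiating $\hat Cy\{\tau(\theta)\}=\tilde Cy(\theta)$ gives

$$B(\hat C,\hat\theta_j)=\tau'(\tilde\theta_j)B(\tilde C,\tilde\theta_j).$$

Together with $\bar c^T\tau'(\tilde\theta_j)=h'(\tilde v_j)\bar c^T$, this yields

$$\hat w_j=h'(\tilde v_j)\{w_j+o_p(1)\},$$

and similarly for $k$. Part (i) now follows from (14) and (15).

For (ii), $h'(\tilde v_j)$ is an eigenvalue of $\tau'(\tilde\theta_j)^T$, so it is bounded away from zero and infinity. The function $h''$ is bounded on a fixed interval about $\tilde v_j$, and $\tilde v_j-\tilde v_k=O_p(n^{-1/2})$. Therefore $h'(\tilde v_k)/h'(\tilde v_j)\xrightarrow{p}1$. The mean value theorem and (15) give

$$\hat v_j-\hat v_k=h'(\tilde v_j)(\tilde v_j-\tilde v_k)\{1+o_p(1)\},\qquad \hat\sigma=h'(\tilde v_j)\,\sigma\{1+o_p(1)\}.$$

The factor $h'(\tilde v_j)$ cancels in the ratio, and (14) completes the proof. ∎
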